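# LINEAR-COST PRECONDITIONING FOR PARABOLIC CONTROL PROBLEMS WITH MIXED CONTROL-STATE CONSTRAINTS: POSITIVE COEFFICIENTS, AND NEGATIVE COEFFICIENTS ON THE SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-set Newton systems for heat equation control under the constraint $a\le y+cu\le b$ are studied, for mass-lumped linear elements and time steps of order $h^2$. For $c<0$ they couple a Helmholtz operator to a space-time active set, and their inverses can grow exponentially in $T/|c|$. A preconditioner is constructed whose setup and application take $O(N)$ exact arithmetic operations, where $N$ is the number of grid points. For constant $c<0$, on uniform grids of the square with a fixed minimum number of points per wavelength, the condition number is $O(\log^9(e+T/|c|))$. This requires that $T$ is bounded below and that the constraint is inactive during one early time interval of length comparable to $|c|$. For $c>0$ with $\max c/\min c$ bounded, on convex polytopes in two and three dimensions, the condition number is bounded for all active sets. Both bounds are independent of the mesh and the control cost, provided the tracking weights are constant and the terminal weight obeys an explicit bound.

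**Mathematics Subject Classification.** 49M15, 65F08, 65M55.

**Keywords and phrases.** Control-state constraints, heat equation, Helmholtz operator, multilevel preconditioning, semismooth Newton method.

## 1. Introduction

This paper concerns the linear systems that arise when the heat equation

$$y_t-\Delta y=f+u\ \text{ in }Q=(0,T)\times\Omega,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_\circ \tag{1.1}$$

is controlled optimally, with control cost $\kappa>0$, under the mixed constraint

$$a\le y+cu\le b\quad\text{in }Q. \tag{1.2}$$

Hintermüller, Kopacka and Volkwein [11] proved local superlinear convergence and a mesh-independence principle for the primal-dual active set method applied to this problem. They also proposed preconditioners, which they assessed by experiment. Mesh independence controls the number of Newton steps. We ask whether each step can be carried out at a cost proportional to the number $N$ of space-time grid points, robustly in $\kappa$, $c$ and the active set.

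A distinctive feature of [11] is that $c$ may be negative, as it is in two of the three examples there. On the active set, (1.2) adds the reaction term $y/c$ to (1.1). For $c>0$ this is damping. For small negative $c$ the equation is unstable, and its spatial part is a Helmholtz operator with wave number $|c|^{-1/2}$. Gronwall's inequality then gives constants exponential in $T/|c|$, and classical multilevel methods are known to fail for Helmholtz operators [7].

Our main result, Theorem 2.2, is a preconditioner with $O(N)$ setup and application cost. We assume time steps of order $h^2$, constant weights and a bound on the terminal weight. Two cases are covered.

- **Negative $c$.** Let $c$ be constant, $\Omega=(0,1)^2$, the grid uniform, $h^2\le\varepsilon_0|c|$, and $T$ bounded below. If the constraint is inactive on one early time slab of thickness comparable to $|c|$, the condition number is $O(\log^9(e+T/|c|))$. It is $O(1)$ if $\kappa\le\alpha_Qc^2$, where $\alpha_Q$ is the tracking weight. The active set is otherwise arbitrary, and the wave number may be of order $1/h$.
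- **Positive $c$.** Let $\max c/\min c$ be bounded, and let $\Omega$ be a convex polygon or polyhedron with a quasi-uniform mesh. Then the condition number is $O(1)$ for every active set. Pure control constraints are included.

Without inequality constraints, preconditioners for parabolic control that are robust in $\kappa$ are available [2,8,15]. With such constraints, the bounds of Herzog and Sachs [10] are mesh independent but depend on $\kappa$ and $c$. Porcelli, Simoncini and Tani [17] treat elliptic problems with $c>0$ and obtain a bound uniform in the active set when $\kappa=\alpha_Qc^2$. Related factorized preconditioners are analyzed in [18,22]. The recent bounds of Haaf and Herzog [9] are independent of the mesh and the iterate, but depend on the control cost. To our knowledge, neither of the two results above is available in the literature.

The reason for linear cost when $c<0$ is as follows. After a block reduction, one must invert a form $\|\partial_tp\|^2+\|(\Delta+1/|c|)p\|^2+(\mu p,p)$ with an arbitrary $\mu\ge0$. On a cube of $r^3$ space-time grid points, its slowly varying modes are captured by only $O(r)$ functions, which do not depend on $\mu$. Dense algebra on these functions costs $O(r^{2.81})$ by Strassen's algorithm [19], which is less than the volume of the cube. The potential $\mu$ is passed from level to level by replacing each matrix with its Yosida approximation before coarsening.

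Several ingredients are borrowed. The block norms follow Zulehner [23] and the strong formulations in [2,13]. The multilevel scheme is related to smoothed aggregation [21], gamblets [14], inverse chains [16] and block-spin transformations [1]. Localization by a Schwarz iteration is taken from [12]. The local spaces are of the kind used in component mode synthesis [6] and spectral AMGe [4].

Section 2 describes the Newton system and states the main result. Section 3 reduces the system to two positive definite problems. Section 4 develops the multilevel method, and Section 5 constructs its coarse spaces and completes the proof. An estimate for negative $c$ is proved in Appendix A.

## 2. The optimal control problem

### 2.1. The discretized problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a convex polytope with a shape-regular, quasi-uniform simplicial mesh of size $h$. We use continuous piecewise linear elements with interior nodes $x_i$ and lumped masses $m_i$. The time levels are $t_j=jh_t$, $1\le j\le n_t$, with $h_t=T/n_t$. As in [11], (4.1), we assume

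$$c_1h^2\le h_t\le c_2h^2. \tag{2.1}$$

States and controls are functions on the $N$ points $(t_j,x_i)$. Thus the controls are nodal, as in [17], whereas [11] uses cellwise constants. A constant heat conductivity can be normalized to one by rescaling time.

Put $(v,w)_\Omega=\sum_im_iv_iw_i$ and $(y,p)=h_t\sum_j(y_j,p_j)_\Omega$, with norms $\|\cdot\|_\Omega$ and $\|\cdot\|$. We write $A[y]$ for the quadratic form of a self-adjoint operator $A$, and identify functions with multiplication operators. Let $Z$ be the mass-lumped discretization of $-\Delta$, and set

$$(\partial y)_j=(y_j-y_{j-1})/h_t\quad(y_0=0),\qquad L=\partial+Z.$$

For every self-adjoint spatial operator $H$, summation by parts gives

$$2(\partial y,Hy)=(Hy_{n_t},y_{n_t})_\Omega+h_t(H\partial y,\partial y). \tag{2.2}$$

From this identity and the Cauchy–Schwarz inequality,

$$2(Ly,y)\ge\|y_{n_t}\|_\Omega^2+2Z[y],\qquad \|Ly\|^2\ge\|\partial y\|^2+\|Zy\|^2,\qquad \|y\|\le T\|\partial y\|. \tag{2.3}$$

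Time reversal turns $\partial,L$ into $\partial^*,L^*$. Hence the same relations hold for the adjoints, with the first time level in place of the last.

Let $\alpha_Q,\alpha_\Omega\ge0$ and $\kappa>0$ be constants, and absorb $y_\circ$ into $f$. The discrete problem is

$$\min\ \frac{\alpha_Q}2\|y-z_Q\|^2+\frac{\alpha_\Omega}2\|y_{n_t}-z_\Omega\|_\Omega^2+\frac\kappa2\|u-u_d\|^2\quad\text{s.t.}\quad Ly=f+u,\quad a\le y+cu\le b.$$

### 2.2. The Newton system

Define

$$g=1/c,\qquad\gamma=\max|g|,\qquad\beta=\sqrt{\alpha_Q/\kappa},\qquad\theta=\alpha_\Omega/\kappa,\qquad\nu=\max(\beta,\gamma).$$

Pure control constraints correspond to $g=0$. We assume $\nu>0$.

Let $\chi$ be the characteristic function of the current active set, and let $p$ be the adjoint state divided by $\kappa$. A Newton step sets $u=u_d+p$ on the inactive set, and sets $y+cu$ equal to a bound on the active set. Eliminating the control and the multiplier, as in [11], (3.19), leaves a system for $(y,p)$ with the operator

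$$\mathcal K=\begin{pmatrix}C&M^*\\ M&-(1-\chi)\end{pmatrix},\qquad C=\beta^2+\theta\delta_T+g^2\chi,\qquad M=L+g\chi, \tag{2.4}$$

where $\delta_T[y]=\|y_{n_t}\|_\Omega^2$. We allow any $\chi$ with values in $[0,1]$. This also covers interior point methods, in which a barrier weight $\Theta\ge0$ on $y+cu$ produces $\chi=\Theta c^2/(\kappa+\Theta c^2)$.

### 2.3. The main result

**Assumption 2.1.** For some $\Lambda\ge1$ we have $\theta\le\Lambda\nu$, and one of the following holds.

**(P)** $\gamma/\Lambda\le g\le\gamma$ at all grid points.

**(N)** $\Omega=(0,1)^2$ carries the uniform grid of spacing $h$, so that $Z$ is the five-point operator. The coefficient $c$ is a negative constant, $T\ge1/\Lambda$, and $h^2\le\varepsilon_0|c|$. There is an interval $J\subset(0,\Lambda|c|]$ of length $|c|/\Lambda$ such that $\chi$ vanishes at all grid points with $t_j\in J$.

Here $\varepsilon_0\in(0,1]$ is a sufficiently small constant depending only on $\Lambda$ and $c_2$. In particular, $\gamma h_t\le1/(2\Lambda)$ in case (N). The interval $J$ may lie beyond $T$. The condition on $\chi$ holds in every Newton step if the constraint is imposed only for $t>|c|$.

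Constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $\Lambda,c_1,c_2,\Omega$ and the mesh regularity. Arithmetic is exact, and comparisons, square roots and sines have unit cost. Set

$$\mathcal L=\begin{cases}\log^9(e+\gamma T)&\text{in case (N) with }\gamma>\beta,\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 2.2.** *Under (2.1) and Assumption 2.1 there is a self-adjoint positive definite operator $\mathcal B$, which can be set up and applied in $O(N)$ operations, such that every eigenvalue $\lambda$ of $\mathcal B\mathcal K$ satisfies*

$$1\lesssim|\lambda|\lesssim\mathcal L.$$

*Consequently, preconditioned MINRES reduces the $\mathcal B$-norm of the residual by a factor $\epsilon\in(0,1/2)$ in $O(N\mathcal L\log(1/\epsilon))$ operations.*

**Remark 2.3.** The inactive slab in (N) excludes a real instability. Let $\chi\equiv1$ and $g=-\gamma$, let $(\lambda_1,\phi)$ be the first eigenpair of $Z$, and suppose $\tau=\gamma-\lambda_1\in(0,1/h_t)$. The solution of $\mathcal K(y,p)=(0,\phi)$ has $y_j=\tau^{-1}((1-h_t\tau)^{-j}-1)\phi$. Hence

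$$\|\mathcal K^{-1}\|\ge\frac{e^{\tau T/2}-1}{2\tau}.$$

Under Assumption 2.1, in contrast, Proposition 3.1 and Theorem 3.4 below give $\|\mathcal K^{-1}\|\lesssim1+\nu^2T^2$.

## 3. A block diagonal preconditioner

Assumption 2.1 is in force throughout this section. Put $M_0=L+g$, which is invertible, and define

$$\mathcal Y=C+L^*L,\qquad\mathcal S=(1-\chi)+M\mathcal Y^{-1}M^*,\qquad\mathcal D=\operatorname{diag}(\mathcal Y,\mathcal S).$$

If $\mathcal S[p]=0$, then $M_0^*p=0$. Thus $\mathcal D$ is positive definite.

**Proposition 3.1.** *We have $\mathcal S\lesssim I$, and $\mathcal D^{-1}[\mathcal Kx]\simeq\mathcal D[x]$ for all $x=(y,p)$.*

*Proof.* Since $\|(M-L)y\|^2\le C[y]$, we have $\mathcal Y\simeq C+M^*M$, and therefore $\mathcal S\lesssim I$. The upper bound for $\mathcal K$ follows from $C\le\mathcal Y$, $1-\chi\le\mathcal S$ and $(My,p)^2\le\mathcal Y[y]\,\mathcal S[p]$.

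For the lower bound write $\mathcal Kx=(f_1,f_2)$ and $\rho^2=\mathcal D^{-1}[\mathcal Kx]$. Testing with $(y,-p)$ gives

$$E:=C[y]+(1-\chi)[p]\le\rho\,\mathcal D[x]^{1/2}.$$

From $My=f_2+(1-\chi)p$ and $\mathcal S\lesssim I$ we get $\|My\|^2\lesssim\rho^2+E$. From $M^*p=f_1-Cy$ and $C\mathcal Y^{-1}C\le C$ we get $\mathcal Y^{-1}[M^*p]\lesssim\rho^2+E$. Hence $\mathcal D[x]\lesssim\rho^2+\rho\,\mathcal D[x]^{1/2}$, which proves the claim. □

To simplify $\mathcal S$, let $H=Z+\gamma$ in case (P) and $H=Z-\gamma$ in case (N). Define $\mathcal P$ by

$$\mathcal P[p]=\|\partial^*p\|^2+\|Hp\|^2+\nu^2(1-\chi)[p]. \tag{3.1}$$

Note that $\mathcal Y$ carries a potential on the active set, and $\mathcal P$ carries one on the inactive set.

**Lemma 3.2.** *We have $\mathcal P[p]\simeq\|M_0^*p\|^2+\nu^2(1-\chi)[p]$.*

*Proof.* In case (P), (2.3) gives $\|M_0^*p\|\ge(\gamma/\Lambda)\|p\|$. Hence

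$$\|M_0^*p\|^2\simeq\|L^*p\|^2+\gamma^2\|p\|^2\simeq\|\partial^*p\|^2+\|Hp\|^2.$$

In case (N) let $F=M_0^*p=\partial^*p+Hp$. Only the upper bound for $\mathcal P$ needs proof. By (2.2), $H\ge-\gamma$ and $\gamma h_t\le1/2$,

$$\tfrac12\|\partial^*p\|^2+\|Hp\|^2\le\|F\|^2+\gamma\|p_1\|_\Omega^2. \tag{3.2}$$

Extend $p$ and $F$ by zero beyond $T$. Then $p_j=(I+h_tH)^{-1}(p_{j+1}+h_tF_j)$ for all $j\ge1$, and $\|(I+h_tH)^{-1}\|\le e^{2\gamma h_t}$. For $jh_t\in J$ it follows that

$$\|p_1\|_\Omega\le e^{2\Lambda}\big(\|p_j\|_\Omega+(\Lambda/\gamma)^{1/2}\|F\|\big).$$

There are at least $1/(2\Lambda\gamma h_t)$ such indices. Squaring and averaging over them gives $\gamma\|p_1\|_\Omega^2\lesssim\gamma^2(1-\chi)[p]+\|F\|^2$. Insert this into (3.2). □

For $\gamma>\beta$, the form $\mathcal Y$ does not control $\gamma\|y\|$ on the inactive set. For negative $c$, the form $\mathcal P$ does not control $\gamma\|p\|$ on the active set. The next lemma shows that the two degeneracies interact only weakly. Its proof is given in Appendix A.

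**Lemma 3.3.** *In case (N) with $\gamma>\beta$, all $y,q$ satisfy $(My,q)^2\lesssim\mathcal L\,\gamma^{-2}\,\mathcal Y[y]\,\mathcal P[q]$.*

**Theorem 3.4.** *The operator $\mathcal S_+=(I+\nu^2\mathcal P^{-1})^{-1}$ satisfies $\mathcal S_+\lesssim\mathcal S\lesssim\mathcal L\,\mathcal S_+$.*

*Proof.* Let $\mathcal Y_+=\nu^2+M_0^*M_0$. We have

$$\mathcal S_+[p]=\min_q\big(\|p-q\|^2+\nu^{-2}\mathcal P[q]\big),\qquad \mathcal Y_+^{-1}[M_0^*p]=\min_q\big(\|p-q\|^2+\nu^{-2}\|M_0^*q\|^2\big).$$

Because $0\le1-\chi\le1$, the terms $(1-\chi)[p]$ and $(1-\chi)[q]$ are interchangeable in such minima, up to constant factors. Moreover, $\mathcal Y_+^{-1}[(M_0-M)^*p]\le(1-\chi)[p]$. Lemma 3.2 therefore yields

$$\mathcal S_+\simeq(1-\chi)+M_0\mathcal Y_+^{-1}M_0^*\simeq(1-\chi)+M\mathcal Y_+^{-1}M^*. \tag{3.3}$$

By (2.3), $\theta\delta_T[y]\le2\Lambda\nu\|Ly\|\|y\|$. Hence $\mathcal Y\lesssim\mathcal Y_+$, and (3.3) gives $\mathcal S_+\lesssim\mathcal S$.

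For the converse there are three cases. If $\beta\ge\gamma$, then $\mathcal Y\gtrsim\mathcal Y_+$, and (3.3) applies again. If $\gamma>\beta$ in case (P), then $\mathcal P\ge\nu^2$, so $\mathcal S_+\ge I/2\gtrsim\mathcal S$. If $\gamma>\beta$ in case (N), Lemma 3.3 gives $\mathcal S[q]\lesssim\mathcal L\nu^{-2}\mathcal P[q]$. Thus

$$\mathcal S[p]\le2\mathcal S[p-q]+2\mathcal S[q]\lesssim\|p-q\|^2+\mathcal L\nu^{-2}\mathcal P[q],$$

and we minimize over $q$. □

It remains to approximate $\mathcal Y^{-1}$ and $\mathcal P^{-1}$ at linear cost.

## 4. The multilevel method

### 4.1. Setting

Let $X\subset\mathbb R\times\mathbb R^d$ consist of $N$ points. In this section $|\cdot|$ and all quadratic forms refer to the Euclidean product on $\mathbb R^X$.

Fix $s\in\{1,2\}$ and use the metric $\max(|t-t'|^{1/s},|x-x'|_\infty)$. A matrix has *range* $R$ if its entries vanish between points more than $R$ apart. Ranges add under multiplication. For an integer $r\ge1$, the *$r$-boxes* are the half-open cells of the lattice $r^s\mathbb Z\times(r\mathbb Z)^d$. Let $N_r$ be the number of $r$-boxes meeting $X$, and let $q^*$ be the union of a box $q$ and its neighbours. Put $\omega=\log_27$.

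We consider a symmetric positive definite matrix $A_*$ with the following properties, for some $K_0\ge1$ and all integers $r\ge2$.

**(A1)** $A_*\le K_0I$, $A_*$ has range $K_0$, and each 1-box contains at most $K_0$ points.

**(A2)** There is a space $V_r\subset\mathbb R^X$, a direct sum over the $r$-boxes of spaces of dimension at most $d_r$ supported in the respective box, such that

$$\operatorname{dist}(y,V_r)^2\le K_0r^{2s}A_*[y]\ \text{ for all }y,\qquad N_r\,d_r^{\,\omega}\le K_0Nr^{-1/6}.$$

**(A3)** There are functions $\psi_q\ge0$, indexed by the $r$-boxes, supported in $q^*$ and summing to one, such that

$$\sum_qA_*[\psi_qy]\le K_0\big(A_*[y]+r^{-2s}|y|^2\big)\ \text{ for all }y.$$

Given any $\mu:X\to[0,\infty)$, we wish to precondition $A_*+\mu$. We first treat the truncated matrix $A=A_*+\min(\mu,K_0)$. With $K=2K_0$ we have $A\le KI$. Since $\sum_q\psi_q^2\le1$, also

$$\sum_q(A+r^{-2s})[\psi_qy]\le K(A+r^{-2s})[y]. \tag{4.1}$$

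### 4.2. The algorithm

Let $\vartheta=7^{d+1}$. For $\ell\ge0$ put

$$k_\ell=k_0+\ell,\qquad r_0=1,\quad r_{\ell+1}=k_\ell r_\ell,\qquad\sigma_\ell=r_{\ell+2}^{-2s},\qquad\eta_\ell=4Kk_\ell^{-2},\qquad j_\ell=\lceil88K\vartheta\ln k_\ell\rceil.$$

Choose the integer $k_0\ge61K$, depending only on $K$ and $d$, so large that $4j_\ell+3\le k_\ell$ for all $\ell$. Then $\sum_\ell\eta_\ell\le1/15$.

Set $U_0=\mathbb R^X$ and $U_{\ell+1}=\Pi_\ell V_{r_{\ell+1}}$, where $\Pi_\ell$ is the orthogonal projection onto $U_\ell$. These spaces are nested, and they are eventually $\{0\}$ by (A2). Each $U_\ell$ splits over the $r_\ell$-boxes. We represent it in a boxwise orthonormal basis and locate each basis vector at a point of its box. Since

$$|y-\Pi_{\ell+1}y|^2\le|y-\Pi_\ell y|^2+\operatorname{dist}(y,V_{r_{\ell+1}})^2,$$

summing a geometric series gives

$$|y-\Pi_\ell y|^2\le Kr_\ell^{2s}A[y]. \tag{4.2}$$

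**Algorithm 1** (multilevel preconditioner).

1. Set $A_0=A$ and $\ell=0$.
2. Put $F_\ell=A_\ell+\sigma_\ell$ on $U_\ell$. For each $r_{\ell+2}$-box $q$, let $E_q$ be the inclusion into $U_\ell$ of its elements supported in $q^*$. Compute the matrices
$$W_\ell=\vartheta^{-1}\sum_qE_q(E_q^TF_\ell E_q)^{-1}E_q^T,\qquad R_\ell=\sum_{i=0}^{j_\ell-1}(I-W_\ell F_\ell)^iW_\ell.$$
3. Compute $P_\ell=(I-R_\ell A_\ell)|_{U_{\ell+1}}$ and $A_{\ell+1}=\Pi_{\ell+1}(A_\ell-A_\ell R_\ell A_\ell)|_{U_{\ell+1}}$.
4. If $U_{\ell+1}\ne\{0\}$, increase $\ell$ by one and return to step 2.
5. Apply $B_0$ recursively through $B_\ell=R_\ell+P_\ell B_{\ell+1}P_\ell^T$, omitting the second term on the last level.

**Theorem 4.1.** *Assume (A1)–(A3). Then $\frac12A^{-1}\le B_0\le2A^{-1}$, and*

$$B=\mathbf 1_{\{\mu\le K_0\}}B_0\mathbf 1_{\{\mu\le K_0\}}+\mathbf 1_{\{\mu>K_0\}}\mu^{-1}$$

*satisfies $\frac14(A_*+\mu)^{-1}\le B\le8(A_*+\mu)^{-1}$. Given the matrices of the inclusions $U_{\ell+1}\subset U_\ell$, the setup and application of $B$ take at most $C(K_0,d)N$ operations.*

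*Proof.* We use two standard identities. For a positive definite $G$, the Yosida approximation $G^\sigma=G-G(G+\sigma)^{-1}G=\sigma G(G+\sigma)^{-1}$ satisfies

$$G^\sigma[v]=\min_y\big(G[y]+\sigma|y-v|^2\big).$$

The minimizer is $y=\sigma(G+\sigma)^{-1}v$, so $|y|\le|v|$. Further, if the $G_i$ are positive definite and the ranges of the maps $E_i$ span the space, then (see [20], Chapter 2)

$$\Big(\sum_iE_iG_i^{-1}E_i^T\Big)^{-1}[y]=\min\Big\{\sum_iG_i[v_i]:\ y=\sum_iE_iv_i\Big\}. \tag{4.3}$$

Steps 1–3 prove by induction that $A_\ell$ has range $r_{\ell+2}$ and that

$$(1-k_\ell^{-11})F_\ell^{-1}\le R_\ell\le F_\ell^{-1},\qquad 0<A_\ell\le k_\ell^9\sigma_\ell I. \tag{4.4}$$

The statements about $A_0$ follow from (A1) and $k_0\ge61K$.

*Step 1: one coarsening.* Suppose (4.4) holds on level $\ell$. Then $A_\ell F_\ell^{-1}A_\ell=\sigma_\ell^{-1}A_\ell A_\ell^{\sigma_\ell}\le k_\ell^9A_\ell^{\sigma_\ell}$. Consequently,

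$$A_\ell^{\sigma_\ell}[v]\le A_{\ell+1}[v]\le(1+\eta_\ell)A_\ell^{\sigma_\ell}[v]\qquad(v\in U_{\ell+1}). \tag{4.5}$$

In particular, $0<A_{\ell+1}\le2\sigma_\ell I\le k_{\ell+1}^9\sigma_{\ell+1}I$.

*Step 2: comparison with the finest level.* Let $\ell\ge1$, suppose (4.4) holds on all levels below $\ell$, and write $\sigma'=\sigma_{\ell-1}$. We claim that

$$\tfrac12A^{\sigma'}[v]\le A_\ell[v]\le2A^{\sigma'}[v]\qquad(v\in U_\ell). \tag{4.6}$$

By (4.5), $A_\ell[v]$ lies between $\mathcal E$ and $e^{1/15}\mathcal E$, where

$$\mathcal E=\min\Big\{A[v_0]+\sum_{i<\ell}\sigma_i|v_i-v_{i+1}|^2:\ v_i\in U_i,\ v_\ell=v\Big\}.$$

Since $\sum_{i<\ell}\sigma_i^{-1}\le2/\sigma'$, the Cauchy–Schwarz inequality gives $\mathcal E\ge\frac12A^{\sigma'}[v]$.

For the upper bound, let $y$ attain the minimum defining $A^{\sigma'}[v]$, and choose $v_i=\Pi_iy$ for $i<\ell$. By (4.2), $\sigma_i|v_i-v_{i+1}|^2\le\eta_iA[y]$ for $i\le\ell-2$. Also $|v_{\ell-1}-v|\le|y-v|$. Thus $\mathcal E\le\frac{16}{15}A^{\sigma'}[v]$, and (4.6) follows.

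With the same $y$, and because $\sigma'=r_{\ell+1}^{-2s}$,

$$|v-\Pi_{\ell+1}v|^2\le2|y-\Pi_{\ell+1}y|^2+2|v-y|^2\le2Kr_{\ell+1}^{2s}A^{\sigma'}[v].$$

Hence

$$\sigma_\ell|v-\Pi_{\ell+1}v|^2\le\eta_\ell A_\ell[v]\qquad(v\in U_\ell). \tag{4.7}$$

For $\ell=0$, (4.7) follows directly from (4.2).

*Step 3: the Schwarz iteration.* Put $r=r_{\ell+2}$. We show that every $v\in U_\ell$ splits as $v=\sum_qv_q$, with $v_q\in U_\ell$ supported in $q^*$ and

$$\sum_qF_\ell[v_q]\le8KF_\ell[v]. \tag{4.8}$$

For $\ell=0$ use (4.1). For $\ell\ge1$ take $y$ as in Step 2 and put

$$y_q=\psi_qy,\qquad e_q=\mathbf 1_q(v-y),\qquad v_q=\Pi_\ell(y_q+e_q).$$

The supports are correct because $\Pi_\ell$ acts on each $r_\ell$-box separately. By (4.6) and (4.2),

$$A_\ell[v_q]\le2\big(A[y_q]+\sigma'|y_q-\Pi_\ell y_q|^2+\sigma'|e_q|^2\big)\le4A[y_q]+2\sigma'|e_q|^2.$$

Summing and using (4.1), we obtain

$$\sum_qF_\ell[v_q]\le4K\big(A[y]+\sigma_\ell|y|^2\big)+4\sigma'|v-y|^2.$$

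Now $|y|\le|v|$ and (4.6) give (4.8).

Since $A_\ell$ has range $r$, each local space is $F_\ell$-orthogonal to all but at most $\vartheta$ of the local spaces. Together with (4.3) and (4.8), this yields

$$(8K\vartheta)^{-1}F_\ell^{-1}\le W_\ell\le F_\ell^{-1}.$$

As $R_\ell=(I-(I-W_\ell F_\ell)^{j_\ell})F_\ell^{-1}$, the choice of $j_\ell$ proves the first part of (4.4). The matrix $W_\ell$ has range $3r$. Hence $R_\ell$, $P_\ell$ and $A_{\ell+1}$ have range $(4j_\ell+3)r\le r_{\ell+3}$. This closes the induction.

*Step 4: the multilevel bound.* Drop the index on $F,R,P,\sigma,\eta$. For $v\in U_{\ell+1}$ and $y=w+Pv\in U_\ell$, completing the square gives

$$A_\ell[y]+\sigma|y-v|^2=F\big[w+(F^{-1}-R)A_\ell v\big]+A_\ell^\sigma[v]. \tag{4.9}$$

By (4.4),

$$F[(F^{-1}-R)A_\ell v]\le k_\ell^{-22}(A_\ell F^{-1}A_\ell)[v]\le\eta^2A_\ell^\sigma[v].$$

So (4.9) lies between $(1-\eta)^2$ and $(1+\eta)^2$ times $F[w]+A_\ell^\sigma[v]$. For fixed $y$, its minimum over $v$ lies between $A_\ell[y]$ and $(1+\eta)A_\ell[y]$, by (4.7). On the other hand, (4.3) gives

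$$B_\ell^{-1}[y]=\min_v\big(R^{-1}[y-Pv]+B_{\ell+1}^{-1}[v]\big).$$

Suppose $e^{-\tau}A_{\ell+1}\le B_{\ell+1}^{-1}\le e^\tau A_{\ell+1}$ with $\tau\ge0$. Using (4.4) and (4.5), we conclude that

$$e^{-\tau}(1+\eta)^{-2}A_\ell\le B_\ell^{-1}\le e^\tau(1+\eta)(1-\eta)^{-3}A_\ell.$$

Thus $\tau$ grows by at most $5\eta_\ell$ on level $\ell$. Starting with $\tau=0$ on the zero space, we end with $\tau\le1/3$. This proves the bounds for $B_0$.

*Step 5: large entries of $\mu$.* Split $y=y'+y''$ into its parts on $\{\mu\le K_0\}$ and $\{\mu>K_0\}$. Define

$$\tilde A[y]=\min_{w''}A[y'+w'']+\mu[y''],$$

where $w''$ is supported in $\{\mu>K_0\}$. Then $\tilde A^{-1}$ is given by the formula for $B$, with $A^{-1}$ in place of $B_0$. Taking $w''=y''$ shows $\tilde A\le2(A_*+\mu)$. Because $A_*\le K_0I$, we also have $(A_*+\mu)[y']\le2A[y'+w'']$ for every $w''$, and $(A_*+\mu)[y'']\le2\mu[y'']$. Hence $A_*+\mu\le4\tilde A$, and the bounds for $B$ follow.

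*Step 6: cost.* All matrices formed on level $\ell$ have range $r_{\ell+3}$. Group their indices by $r_{\ell+3}$-boxes. There are at most $N_{r_\ell}$ block rows, each with at most $3^{d+1}$ nonzero blocks. The blocks have order at most $k_{\ell+2}^{3(d+2)}d_{r_\ell}$, where $d_1=K_0$.

Products of matrices of order $m$, and inverses of positive definite ones, cost $O(m^\omega)$ operations [19]. Level $\ell$ requires the local inverses and $O(j_\ell)$ matrix products. By (A2), its setup and application therefore cost at most $Ck_\ell^{C}Nr_\ell^{-1/6}$, with $C=C(K_0,d)$. Since $r_\ell\ge2^\ell$, the sum over $\ell$ is $O(N)$. □

## 5. Coarse spaces and complexity

We now verify (A1)–(A3) for the two forms of interest. In both cases $\psi_q$ is a smooth tensor product partition of unity, scaled to the boxes. The symbol $|\cdot|$ still denotes the Euclidean norm, so $\|y\|^2\simeq h_th^d|y|^2$.

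### 5.1. The heat operator

**Proposition 5.1.** *Let $X=\{(t_j/h^2,x_i/h)\}$, $s=2$ and $A_*[y]=h^4(|\partial y|^2+|Zy|^2)$. Then (A1)–(A3) hold with $K_0\lesssim1$, and the inclusion matrices can be computed in $O(N)$ operations.*

*Proof.* Property (A1) follows from (2.1) and quasi-uniformity. Write $\varrho=rh$.

If $\varrho\ge\min(1,\sqrt T)$, take $V_r=\{0\}$. Then (A2) follows from (2.3) and $\|y\|\lesssim\|Zy\|$. Otherwise let $V_r$ consist of the grid functions that, on each box, are constant in time and affine in space. Then $d_r\le d+1$ and $N_r\lesssim Nr^{-d-2}$. Averaging in time over a box produces an error of at most $\varrho^2|\partial y|$ in total.

For the spatial error, fix a time level and view $y_j$ as a finite element function. Let $w\in H_0^1(\Omega)$ solve $\Delta w=\Delta_hy_j$, where $\Delta_h$ is the discrete Laplacian with consistent mass matrix. Then $y_j$ is the Ritz projection of $w$. Convexity, the Aubin–Nitsche estimate [3] and the equivalence of the two mass matrices give

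$$\|w\|_{H^2(\Omega)}+h^{-2}\|w-y_j\|_{L^2(\Omega)}\lesssim\|Zy_j\|_\Omega.$$

Extend $w$ to $H^2(\mathbb R^d)$. On each spatial box, enlarged by $h$, approximate $w$ by an affine function $\pi$ using the Bramble–Hilbert lemma. Since $y_j-\pi$ is piecewise linear, its nodal values are controlled by its $L^2$-norm on the adjacent simplices. The total spatial error is therefore $O(\varrho^2|Zy|)$. The temporal and spatial projections commute, so (A2) follows.

For (A3), note that $|\partial_t\psi_q|+|\nabla\psi_q|^2+|\nabla^2\psi_q|\lesssim\varrho^{-2}$ in the original coordinates. Extend each row of $Z$ to the boundary nodes. The extended row annihilates affine functions and has entries $O(h^{-2})$. For $\psi=\psi_q$,

$$(Z(\psi y))_i-\psi_i(Zy)_i=\sum_kZ_{ik}(\psi_k-\psi_i)(y_k-y_i)+y_i\sum_kZ_{ik}(\psi_k-\psi_i),$$

and the last sum is $O(\varrho^{-2})$. Only boundedly many $q$ contribute at each point. Moreover, $h^{-2}\sum_{\rm edges}|y_k-y_i|^2\lesssim|Zy||y|$. Hence

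$$\sum_q|Z(\psi_qy)|^2\lesssim|Zy|^2+\varrho^{-2}|Zy||y|+\varrho^{-4}|y|^2.$$

The time derivative is handled by $\partial(\psi y)_j=\psi_j(\partial y)_j+h_t^{-1}(\psi_j-\psi_{j-1})y_{j-1}$. This proves (A3).

Finally, $U_\ell=V_{r_\ell}$ for $\ell\ge1$. We carry the coordinates of $1$ and of the $d$ coordinate functions from level to level, and apply Gram–Schmidt in each box. This costs $O(\dim U_\ell)$ on level $\ell$, and $O(N)$ in total. □

### 5.2. The Helmholtz operator

**Proposition 5.2.** *In case (N), let $X=\{(j,x_i/h)\}\subset\mathbb Z^3$, $s=1$ and $A_*[y]=h^4(|\partial y|^2+|(Z-\gamma)y|^2)$. Then (A1)–(A3) hold with $K_0\lesssim1$, and the inclusion matrices can be computed in $O(N)$ operations.*

*Proof.* The matrices $h^2\partial$ and $G=h^2(Z-\gamma)$ are bounded and couple only nearest neighbours. This gives (A1). Their commutators with $\psi_q$ have entries $O(1/r)$, which gives (A3).

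For $r\ge n_t$ take $V_r=\{0\}$ and use (2.3). For $r<n_t$ put $n=1/h$ and $\rho=\min(r,n)$. Consider a square of $\rho\times\rho$ lattice points. Let $G_0$ be the Dirichlet restriction of the stencil $G$ to its interior, and let $\Gamma$ be the spectral projection of $G_0$ for $[-1/\rho,1/\rho]$. Define

$$\mathcal V_\rho=\{v:\ (I-\Gamma)(Gv)|_{\rm int}=0\}.$$

For any $y$ on the square, the function

$$v=y-G_0^{-1}(I-\Gamma)(Gy)|_{\rm int} \tag{5.1}$$

belongs to $\mathcal V_\rho$. Here the inverse is taken on the range of $I-\Gamma$, and the correction is zero on the boundary of the square. Therefore

$$\operatorname{dist}(y,\mathcal V_\rho)\le\rho\,\big|(Gy)|_{\rm int}\big|,\qquad\dim\mathcal V_\rho\le4\rho+\operatorname{rank}\Gamma. \tag{5.2}$$

We claim that $\operatorname{rank}\Gamma\lesssim\rho$. The eigenvalues of $G_0$ are $\xi_i+\xi_k-E$, where

$$E=\gamma h^2\le1,\qquad\xi_i=4\sin^2\frac{i\pi}{2(\rho-1)}\simeq\frac{i^2}{\rho^2},\qquad1\le i,k\le\rho-2.$$

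If $E\le2/\rho$, the relevant indices satisfy $i,k\lesssim\sqrt\rho$, and the claim follows. If $E>2/\rho$, it suffices to count pairs with $i\ge k$. For these, $E/4\le\xi_i\le3E/2$, so $k\le i\simeq\rho\sqrt E$. Consecutive $\xi_i$ in this range differ by at least a constant times $\sqrt E/\rho$. Hence each $k$ admits $O(E^{-1/2})$ values of $i$, and the claim follows again.

Let $V_r$ consist of the functions that, on each box, are constant in time and are restrictions of elements of $\mathcal V_\rho$ in space. For $r\ge n$ there is only one spatial box, and we use the square $\{0,\dots,n-1\}^2$. Extend $y$ by odd reflection to a $2n$-periodic function in space. This extension commutes with $G$, and all the squares lie in one period. Averaging in time and (5.2) now give $\operatorname{dist}(y,V_r)^2\lesssim r^2A_*[y]$. Since $3-\omega>1/6$,

$$N_r\,d_r^{\,\omega}\lesssim\frac{n_t}{r}\,\frac{n^2}{\rho^2}\,\rho^\omega\lesssim Nr^{\omega-3}\le Nr^{-1/6}.$$

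This proves (A2).

Each nonzero $U_\ell$ is the tensor product of piecewise constants in time and a spatial space. Up to translation, there are at most nine types of spatial box on each level. A basis of $\mathcal V_\rho$ consists of the sine modes in the range of $\Gamma$ and the images under (5.1) of the boundary unit vectors. Each of these $O(\rho)$ vectors costs $O(\rho^3)$ operations by sine transforms.

Projecting the vectors onto the preceding level, orthonormalizing them and recording their coordinates costs $O(\rho^4)$. The spatial space no longer changes once $\rho=n$. The total is $O(n^4)$, which is $O(N)$ because $T\ge1/\Lambda$. Copying the resulting blocks into the inclusion matrices is covered by Step 6 in the proof of Theorem 4.1. □

### 5.3. Proof of Theorem 2.2

By (2.3), $\mathcal Y[y]\simeq\|\partial y\|^2+\|Zy\|^2+C[y]$, and $C$ is diagonal and nonnegative. Up to the factor $h_th^{d-4}$, this form is equivalent to one covered by Theorem 4.1 and Proposition 5.1.

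After time reversal, the same is true of $\mathcal P$ in case (P), since $\|(Z+\gamma)p\|^2\simeq\|Zp\|^2+\gamma^2\|p\|^2$. In case (N), Proposition 5.2 applies to $\mathcal P$. Composing the resulting matrices with the scaled diagonal mass matrix, we obtain self-adjoint operators $B_{\mathcal Y}\simeq\mathcal Y^{-1}$ and $B_{\mathcal P}\simeq\mathcal P^{-1}$ at cost $O(N)$. Set

$$\mathcal B=\operatorname{diag}\big(B_{\mathcal Y},\ I+\nu^2B_{\mathcal P}\big).$$

Theorem 3.4 gives $\mathcal B^{-1}\lesssim\mathcal D\lesssim\mathcal L\,\mathcal B^{-1}$. With Proposition 3.1 we obtain

$$\mathcal B^{-1}[x]\lesssim\mathcal B[\mathcal Kx]\lesssim\mathcal L^2\,\mathcal B^{-1}[x].$$

These are the asserted eigenvalue bounds. If $\varkappa\lesssim\mathcal L$ is the ratio of the extreme absolute eigenvalues, then $2m$ MINRES steps reduce the residual by a factor $2((\varkappa-1)/(\varkappa+1))^m$ or better. Each step costs $O(N)$. □

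### 5.4. Discussion

The coarse spaces do not depend on the active set or on $\kappa$, so they can be reused in all Newton steps. No sequential sweep in time is needed. With conventional matrix multiplication, the setup still costs $O(N)$ in case (P), and $N$ times a power of $\log N$ in case (N).

Theorem 2.2 is a complexity result. The constants produced by the proof are very large, and no numerical experiments are reported. The theorem does not bound the number of outer Newton steps, and it does not cover negative $c$ in three dimensions. We do not claim that the exponent 9 is optimal.

## A. Proof of Lemma 3.3

Rescale time by $\gamma$ and space by $\sqrt\gamma$, keeping the names $h$ and $h_t$ for the rescaled steps. Then $\gamma=1$ and $M=L-\chi$, while $h^2\le\varepsilon_0$ and $h_t\le c_2\varepsilon_0$. Let $D$ be $e$ plus the rescaled horizon, so that $\mathcal L=\log^9D$.

Normalize $\mathcal Y[y]=\mathcal P[q]=1$ and put $F=L^*q-q$. By (3.1) and (2.3),

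$$\|F\|\le2,\qquad\|(1-\chi)q\|\le1,\qquad\|M^*q\|=\|F+(1-\chi)q\|\le3,\qquad\|q\|\le D. \tag{A.1}$$

We must show that $|(My,q)|\lesssim\mathcal L^{1/2}$. We control $q$ far from the places where the active set is dense, and $y$ near them. The two regions are separated by an exponential weight, in the manner of [5].

Fix a small absolute constant $\varepsilon>0$, and take $\varepsilon_0$ so small that $h\le\varepsilon/256$ and $h_t\le\varepsilon$. Partition the infinite lattice of points with $j\ge1$ into cells of $\lceil\varepsilon/h_t\rceil\times\lceil\varepsilon/h\rceil^2$ points. Extend $\chi$ by zero. Call a cell *dense* if the mean of $\chi$ over it is at least $1/64$.

Let $\Xi\subset\mathbb R^3$ be the set of centres of the dense cells, and let $\delta$ be the Euclidean distance to $\Xi$, with $\delta=\infty$ if $\Xi$ is empty. Define

$$\varphi(\xi)=D\sum_{\xi'\in\Xi}\exp\Big(-\varepsilon\sqrt{1+|\xi-\xi'|^2}\Big),\qquad\zeta=\frac{\varphi}{1+\varphi},\qquad z=\frac q{1+\varphi}.$$

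The first and second derivatives of $\varphi$ are bounded by $C_0\varepsilon\varphi$. Here and below, $C_0$ denotes absolute constants independent of $\varepsilon$. Write $\|\nabla_hz\|^2=Z[z]$, and consider the commutator

$$\mathcal Tz=(1+\varphi)^{-1}L^*((1+\varphi)z)-L^*z.$$

The discrete product rules used in Proposition 5.1 give a function $w\ge0$ with

$$|\mathcal Tz|\le C_0\varepsilon\,\zeta w\ \text{ pointwise},\qquad\|w\|\le\|z\|+\|\nabla_hz\|. \tag{A.2}$$

*Step 1: a bound for $z$.* Put $\mathcal N=\|(L^*+1)z\|$. By (2.3),

$$\|z\|^2+\|\partial^*z\|^2+\|\nabla_hz\|^2\le\mathcal N^2.$$

On the dense cells $\varphi\ge D/e$. By (A.1), the norm of $z$ on their union is therefore at most $e$.

On any other cell $S$, extend $z$ by zero and split it into its mean and the remainder. The discrete Poincaré inequality gives

$$(\chi z,z)_S\le\tfrac1{32}\|z\|_S^2+C_0\varepsilon^2\big(\|\partial^*z\|_S^2+\|\nabla_hz\|_S^2\big).$$

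For small $\varepsilon$ we conclude that $\|\chi z\|\le e+\mathcal N/4$ and $\|\mathcal Tz\|\le\mathcal N/4$. This fixes $\varepsilon$. Since

$$(L^*+1)z=\frac{F+2(1-\chi)q}{1+\varphi}+2\chi z-\mathcal Tz,$$

we obtain $\mathcal N\le4+2e+\frac34\mathcal N$. Hence

$$\|z\|+\|\nabla_hz\|\lesssim1. \tag{A.3}$$

*Step 2: affine functions on dense cells.* Let $S$ be dense, let $\pi$ be affine in space and constant in time, and put $m=\max_S|\pi|$. We claim that

$$m^2\lesssim(\chi\pi,\pi)_S. \tag{A.4}$$

This is clear if the oscillation of $\pi$ on $S$ is at most $m/2$. Otherwise, $\pi$ varies by at least $m/4$ across $S$ in one coordinate direction. Each grid line of $S$ in that direction has at least 256 points. Hence $|\pi|\le m/2048$ holds on at most a fraction $1/128$ of $S$. As the mean of $\chi$ is at least $1/64$, (A.4) follows.

*Step 3: a bound for $\zeta y$.* Let $D_1,D_2$ be the spatial difference quotients on the closed square. Summation by parts gives $\sum_{i,k}\|D_iD_ky\|^2=\|Zy\|^2$. For a rectangular set $O$ of grid points, let $E_O$ be the part of $\|\partial y\|^2+\sum_{i,k}\|D_iD_ky\|^2$ that involves only points of $O$.

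Tile $\mathbb R^3$ by cubes of side $R\ge1$. If a cube meets $\{\delta\le R\}$, its concentric enlargement of side $5R$ contains a dense cell $S$. Let $O$ be the set of grid points of the space-time cylinder, including its lateral boundary, that lie in this enlargement.

Applying the Poincaré inequality once in time and twice in space, we find $\pi$ as in Step 2 with $\|y-\pi\|_O^2\lesssim R^4E_O$. On $O$ we have $|\pi|\lesssim R\max_S|\pi|$. Thus (A.4) gives

$$\|\pi\|_O^2\lesssim R^5(\chi\pi,\pi)_S\lesssim R^5\big((\chi y,y)_O+R^4E_O\big).$$

The enlargements have bounded overlap. Summing and using $\mathcal Y[y]=1$, we get

$$\|y\|_{\{\delta\le R\}}^2\lesssim R^9.$$

Furthermore, $\zeta\lesssim\min(1,De^{-\varepsilon\delta/2})$. With $R_0=(2/\varepsilon)\log D$ it follows that

$$\|\zeta y\|^2\lesssim\sum_{k\ge0}e^{-\varepsilon k}(R_0+k)^9\lesssim\mathcal L. \tag{A.5}$$

*Step 4: conclusion.* We have $1=\zeta+(1+\varphi)^{-1}$ and $(1+\varphi)^{-1}M^*q=M^*z+\mathcal Tz$. Therefore

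$$(My,q)=(\zeta y,M^*q)+(My,z)+(y,\mathcal Tz).$$

By (A.1)–(A.3), (A.5) and $\|My\|\lesssim1$, each term is $O(\mathcal L^{1/2})$. □
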